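\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\mr}{\mathbb{R}}
\newcommand{\me}{\mathbb{E}}
\newcommand{\mpr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\Rbar}{\overline R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{How Far Correlations Can Guide Lasso Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hebiri and Lederer proposed to adapt the tuning parameter of the Lasso to the correlations in the design. We determine how much such an adaptation can achieve for prediction in the worst case. Consider normalized fixed designs, Gaussian noise of a known and fixed level $\sigma$, dimensions $n\le p\le n^{O(1)}$, and signals with $\|\beta_0\|_1\le1$. Let $\Rbar$ be the risk of the best tuning parameter for the given design and signal, or $\sigma^2\log(p)/n$ if this is larger. First, an explicit tuning parameter that depends on the design but not on the response has risk $O(\Rbar^{\,\alpha})$ with $\alpha=(1+\sqrt{17})/8\approx0.64$, and no such tuning parameter guarantees a larger exponent. Second, the smallest worst-case ratio to $\Rbar$ is of order $(n/\log p)^{1/3}$. For tuning parameters that ignore the design, and also for those that stay below a constant multiple of the universal choice, the two answers are $1/2$ and $(n/\log p)^{1/2}$. The lower bounds come from designs on which two $4$-sparse vectors that differ only in signs need incompatible tuning parameters.
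\end{abstract}

\section{Introduction}
The standard tuning parameter of the Lasso depends only on the noise level and the dimensions of the problem. Hebiri and Lederer \cite{HL13} argued that this is a poor choice for prediction and that the tuning parameter should reflect the correlations in the design. They gave one such choice and left open how the optimal tuning parameter depends on the correlations. We ask how close \emph{any} function of the design can come to the optimal tuning parameter, measured by the resulting prediction risk.\\

The framework is that of \cite{HL13}. We observe
\begin{equation*}
Y=X\beta_0+\sigma\epsilon,
\end{equation*}
where $X\in\mr^{n\times p}$ is deterministic with $(X^TX)_{jj}=n$ for all $j$, the noise $\epsilon$ is standard normal in $\mr^n$, and $\sigma>0$ is known. We write the Lasso \cite{Tib96} as
\begin{equation*}
\hat\beta_\lambda\in\argmin_{\beta\in\mr^p}\Big\{\frac1{2n}\|Y-X\beta\|_2^2+\lambda\|\beta\|_1\Big\},\qquad\lambda>0,
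\end{equation*}
so that the tuning parameter of \cite{HL13} equals $2n\lambda$. The \emph{loss} and the \emph{risk} are
\begin{equation*}
L(\lambda,\beta_0):=\frac1n\|X(\hat\beta_\lambda-\beta_0)\|_2^2,\qquad R(\lambda,\beta_0):=\me L(\lambda,\beta_0).
\end{equation*}
Our benchmark is the \emph{oracle risk}
\begin{equation*}
\Rbar(\beta_0):=\max\Big\{\inf_{\lambda>0}R(\lambda,\beta_0),\ \tau\Big\},\qquad\text{where }\ \tau:=\frac{\sigma^2\log p}{n}.
\end{equation*}
Some floor is needed because the infimum vanishes at $\beta_0=0$, and we take the usual fast rate $\tau$. A \emph{design-based rule} selects $\lambda$ as a function of $X$ and $\sigma$, with no restriction on computation. Except in Example~\ref{ex.unbounded}, we assume $\|\beta_0\|_1\le1$. Any other known bound on $\|\beta_0\|_1$ reduces to this one by scaling.\\

We look for guarantees of the form $R(\lambda,\beta_0)\le C\,\psi(\Rbar(\beta_0))$ that hold for all designs and all signals. For fixed $\sigma$, $n\le p\le n^{O(1)}$ and $n\to\infty$, the best possible guarantees of the two most natural types are as follows.
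\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|}
\hline
Tuning parameter & Largest $\alpha$ with & Order of the smallest\\[-1.2ex]
 & $R=O(\Rbar^{\,\alpha})$ & worst-case $R/\Rbar$\\
\hline\hline
Independent of the design & $1/2$ & $\tau^{-1/2}$\\
\hline
Design-based and $O(\sqrt\tau)$ & $1/2$ & $\tau^{-1/2}$\\
\hline
Design-based & $(1+\sqrt{17})/8$ & $\tau^{-1/3}$\\
\hline
\end{tabular}
\end{center}
Knowing the design therefore helps by a power of $n$, and it also falls short of the oracle by a power of $n$. The second row contains the tuning parameter of \cite{HL13} and every refinement that makes it smaller. To gain in the worst case, a rule has to go \emph{above} the universal choice on some designs. The last row follows from a formula for general $\psi$, which is exact up to a factor $\log^2p$ in general and up to constants in the two cases of the table.\\

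Section~\ref{sec.known} reviews the known bounds. In Section~\ref{sec.main}, we first construct the unfavorable designs, then show that no design behaves worse, and then combine the two results. A discussion follows, and the proofs are in the Appendix.

\section{Known Bounds for Lasso Tuning}\label{sec.known}
The existing theory falls into two groups.\\

\emph{Upper bounds} usually require $\lambda$ to exceed the effective noise $\sigma\|X^T\epsilon\|_\infty/n$. The \emph{universal} choice, a constant multiple of $\sqrt\tau$, does so with high probability. It gives the slow rate $\sqrt\tau$ on every design \cite{KLT11}, and the fast rate $\tau$ for a bounded number of relevant variables under a restricted eigenvalue condition \cite{BRT09}. Correlations reduce the effective noise. This is exploited through entropy numbers in \cite{vdGL13} and through the correlation factor $K_\kappa\le1$ in \cite{HL13}. In our scaling, the latter leads to
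\begin{equation}\label{eq.HL}
\lambda_\kappa=K_\kappa\,\sigma\sqrt{2\log(2p/\kappa)/n},
\end{equation}
which is at most $3\sqrt\tau$ for $\kappa\ge1/p$. The quantile of the effective noise at level $1-\kappa$, as used in \cite{BC13}, is at most $\lambda_\kappa$. Dalalyan, Hebiri and Lederer \cite{DHL17} reduce the universal choice by the distance of the columns from the span of a subset of them.\\

\emph{Lower bounds} show that the Lasso can be inferior to other estimators. Cand\`es and Plan \cite{CP09} give examples for the universal choice. Foygel and Srebro \cite{FS11}, Dalalyan, Hebiri and Lederer \cite[Example~2]{DHL17}, and Zhang, Wainwright and Jordan \cite{ZWJ17} construct $2$-sparse problems in which the error is at least of order $n^{-1/2}$ for every tuning parameter. Bellec \cite{Bel18} and van de Geer \cite{vdG18} bound the error from below through compatibility constants, and \cite{Bel18} also through the error on pure noise. Further suboptimality results are in \cite{PM24,Liu26}.\\

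The examples of \cite{FS11,DHL17,ZWJ17} are the closest to ours, but in them the oracle fails as well, so they do not measure the cost of choosing $\lambda$. We need designs on which the oracle succeeds and every design-based rule fails. We are not aware of an earlier result that determines the worst-case gap between the two.

\section{The Lasso and Design-Based Tuning}\label{sec.main}
There are two ways to miss the optimal tuning parameter. If $\lambda$ is too small, the Lasso fits noise, and if it is too large, the Lasso is biased. We first build a design that forces one of these errors, whatever the value of $\lambda$. We then bound both errors on arbitrary designs. The letters $c$ and $C$ denote positive universal constants. We have not optimized any constants.

\subsection{The Lasso on a Design with Two Conflicting Signals}
The construction has three parameters. The numbers $a$ and $r$ will bound the oracle risks of the two signals, and $w$ will bound the noise carried by the irrelevant variables. We assume
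\begin{equation}\label{eq.adm}
n\ge16,\qquad p\ge1000,\qquad r\ge\tau,\qquad\tau\le a\le w\le\min\{\sqrt\tau,\ \sigma^2,\ \tau\sqrt p\}.
\end{equation}

\paragraph{Construction}
Set
\begin{gather*}
d:=\Big\lfloor\frac{\log_2p}4\Big\rfloor,\qquad m:=\Big\lceil\frac w\tau\Big\rceil,\\
\theta:=\frac1{20}\max\Big\{\frac w{\sqrt r},\,a^{1/4}\Big\},\qquad\nu:=\frac w{6\sqrt\tau},\qquad\delta:=\frac w{144\sqrt a}.
\end{gather*}
Take orthonormal vectors $f_0,f_1,f_2,f_3$ and $g_{k,i}$, $1\le k\le m$, $1\le i\le d$, in $\mr^n$. The four relevant columns of $X/\sqrt n$ are
\begin{align*}
x_1&:=\tfrac12f_0+h_1f_1+\theta f_2,&x_2&:=\tfrac12f_0+h_1f_1-\theta f_2,\\
x_3&:=\tfrac12f_0-h_1f_1+\theta f_3,&x_4&:=\tfrac12f_0-h_1f_1-\theta f_3.
\end{align*}
The irrelevant columns are all the vectors
\begin{equation*}
\tfrac{1-\delta}2f_0\pm h_2f_1+\nu z,\qquad z\in\mathcal Z:=\Big\{\frac1{\sqrt d}\sum_{i=1}^ds_ig_{k,i}:\ 1\le k\le m,\ s\in\{\pm1\}^d\Big\},
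\end{equation*}
repeated as necessary to reach $p$ columns. The numbers $h_1,h_2>0$ are chosen so that all columns have norm one. We check in the Appendix that everything fits into an $n\times p$ matrix. The two signals are
\begin{equation*}
\beta^+:=\tfrac14(1,1,1,1,0,\dots,0)^T,\qquad\beta^-:=\tfrac14(1,-1,1,-1,0,\dots,0)^T.
\end{equation*}

\paragraph{Results}
Each signal is predicted well by some tuning parameter, but the value $\sqrt a$ separates the two ranges in which this is possible.

\begin{theorem}\label{thm.lower}
Assume \eqref{eq.adm}. On the above design,
\begin{equation*}
R(72\sqrt a,\beta^+)\le21000\,a\qquad\text{and}\qquad R(w/2,\beta^-)\le205\,r.
\end{equation*}
Moreover, on one event of probability at least $1/2$,
\begin{align}
L(\lambda,\beta^+)&\ge10^{-6}\,w&&\text{for all }\lambda\le\sqrt a,\label{eq.plus}\\
L(\lambda,\beta^-)&\ge10^{-6}\min\Big\{\sqrt a,\ \frac{ar}{w^2}\Big\}&&\text{for all }\lambda\ge\sqrt a.\label{eq.minus}
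\end{align}
\end{theorem}

\paragraph{First Conclusions}
The mechanism is as follows. Under $\beta^+$, the irrelevant columns nearly reproduce the signal. Using them costs about $\delta\lambda$ in penalty and gains about $w$ by fitting noise, so they are suppressed only if $\lambda$ is at least of order $w/\delta\asymp\sqrt a$. This can be far above the effective noise. Under $\beta^-$, the relevant columns nearly cancel, and the penalty causes a bias of order $\min\{\lambda/\theta,\theta\}$. The design and the absolute values of the coefficients are the same in both cases, so the optimal tuning parameter is not determined by the correlations.\\

Both ingredients have precedents. Adding perturbed copies of columns is the experiment of \cite[Algorithm~2]{HL13}, and irrelevant columns that imitate the signal drive the examples of \cite{FS11,DHL17}. The bias caused by nearly cancelling columns appears in \cite{CP09,ZWJ17,Bel18}. Here the two effects are calibrated so that each can be avoided separately. The cubes in $\mathcal Z$ make the typical noise in a block comparable to the largest one, which avoids logarithmic losses.

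\subsection{Arbitrary Designs}
We now show that the two errors in Theorem~\ref{thm.lower} are essentially the largest that can occur. We use the following condition.
\begin{description}
\item[Assumption A:] $\quad1/p\le\tau\le\min\{10^{-3},\sigma^4\}$.
\end{description}
For fixed $\sigma$, it holds for large $n$ whenever $p\ge n$ and $\log p=o(n)$.

\paragraph{A Measure for the Noise}
The risk on pure noise, $N(\lambda):=R(\lambda,0)$, is continuous and nonincreasing, and it has a positive limit at zero. Hence there is a unique $\omega=\omega(X,\sigma)>0$ with
\begin{equation*}
N(\omega)=\omega.
\end{equation*}
This is a critical radius of the kind familiar from localized empirical process theory, and $N$ is the mean squared noise barrier of \cite{Bel18}. It can be approximated by simulation without looking at $Y$. Under Assumption~A, we have $\omega\le3\sqrt\tau$ by Lemma~\ref{lem.tail}.

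\paragraph{Control of the Risk Curve}
The next result bounds the risk at every $\lambda\ge2\omega$ in terms of the oracle risk. It requires neither sparsity nor a condition on the correlations.

\begin{theorem}\label{thm.upper}
Let Assumption~A hold, let $X$ be any normalized design, let $\|\beta_0\|_1\le1$, and write $\Rbar=\Rbar(\beta_0)$. For all $\lambda\ge2\omega$, we have $R(\lambda,\beta_0)\le10\lambda$ and
\begin{equation}\label{eq.upper}
R(\lambda,\beta_0)\le40\Big(\omega\,\one\big\{\lambda\le6\Rbar^{1/2}\big\}+\min\Big\{\lambda,\ \frac{\Rbar\lambda^2}{\omega^2}\Big\}+\Rbar\log^2p\Big).
\end{equation}
\end{theorem}

\noindent The first term on the right is the cost of a tuning parameter that is too small, and it corresponds to \eqref{eq.plus}. The second term is the cost of one that is too large, and it corresponds to \eqref{eq.minus}. The first bound is a slow rate bound. At $\lambda=6\sqrt\tau$, it gives
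\begin{equation}\label{eq.slow}
\Rbar(\beta_0)\le60\sqrt\tau.
\end{equation}

\subsection{The Price of Design-Based Tuning}
We call $\psi:[\tau,\infty)\to(0,\infty)$ a \emph{profile} if $\psi(r)$ is nondecreasing and $\psi(r)/r$ is nonincreasing. The main examples are $\psi_\alpha(r):=r^\alpha$ with $0\le\alpha\le1$. The \emph{price} of a profile is the smallest constant with which design-based rules can guarantee it:
\begin{equation*}
\cC(\psi):=\sup_X\ \inf_{\lambda>0}\ \sup_{\|\beta_0\|_1\le1}\frac{R(\lambda,\beta_0)}{\psi(\Rbar(\beta_0))}.
\end{equation*}
The first supremum is over all normalized $n\times p$ designs. Our main result compares the price with the explicit quantity
\begin{equation*}
V(\psi):=\sup_{a,r\ge\tau}\ \min\bigg\{\frac{\sqrt\tau}{\psi(a)},\ \frac{\sqrt a}{\psi(r)},\ \Big(\frac{ar}{\psi(a)^2\psi(r)}\Big)^{1/3}\bigg\}.
\end{equation*}

\begin{theorem}\label{thm.main}
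Under Assumption~A, every profile $\psi$ satisfies
\begin{equation*}
c\,V(\psi)\ \le\ \cC(\psi)\ \le\ C\Big(V(\psi)+\frac{\sqrt\tau\log^2p}{\psi(\sqrt\tau)}\Big).
\end{equation*}
The lower bound remains valid if $\beta_0$ is restricted to $\{\beta^+,\beta^-\}$.
\end{theorem}

\noindent The choice $a=r=\sqrt\tau$ shows that
\begin{equation}\label{eq.Vmin}
V(\psi)\ge\sqrt\tau/\psi(\sqrt\tau).
\end{equation}
The two bounds thus always agree up to a factor of order $\log^2p$. For the powers of interest, they agree up to constants. Put
\begin{equation*}
\alpha_*:=\frac{1+\sqrt{17}}8\approx0.640,\qquad\gamma:=\frac1{2\alpha_*}\approx0.781,\qquad\eta(\alpha):=\frac{4\alpha^2-\alpha-1}{4\alpha+2},
\end{equation*}
and note that $\eta(\alpha_*)=0$, that $\eta(\alpha)>0$ for $\alpha>\alpha_*$, and that $\eta(1)=1/3$.

\begin{corollary}\label{cor.power}
Let Assumption~A hold, and let $\tau\log^{12}p\le1$.
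\begin{enumerate}
\item[(i)] For all $\alpha\in[\alpha_*,1]$, we have $c\,\tau^{-\eta(\alpha)}\le\cC(\psi_\alpha)\le C\,\tau^{-\eta(\alpha)}$.
\item[(ii)] For all normalized designs and all $\|\beta_0\|_1\le1$, the rule $\lambda=2\omega^\gamma$ satisfies
\begin{equation*}
R(\lambda,\beta_0)\le C\,\Rbar(\beta_0)^{\alpha_*}.
\end{equation*}
\end{enumerate}
\end{corollary}

\noindent This is the last row of the table in the Introduction. For the other two rows, let $\cC_{\rm free}(\psi)$ be the price when $\inf_\lambda$ is taken before $\sup_X$. Let $\cC_\Lambda(\psi)$ be the price when $\lambda$ may depend on $X$ but has to satisfy $\lambda\le\Lambda\sqrt\tau$.

\begin{proposition}\label{prop.base}
Under Assumption~A, for every profile $\psi$ and every $\Lambda\ge6$,
\begin{equation*}
c\,\frac{\sqrt\tau}{\psi(\tau)}\le\cC_{\rm free}(\psi)\le60\,\frac{\sqrt\tau}{\psi(\tau)}\qquad\text{and}\qquad\frac c{\Lambda^2}\,\frac{\sqrt\tau}{\psi(\tau)}\le\cC_\Lambda(\psi)\le60\,\frac{\sqrt\tau}{\psi(\tau)}.
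\end{equation*}
\end{proposition}

\noindent The second statement covers every constant multiple of \eqref{eq.HL} with $\kappa\ge1/p$, and it still does so if $K_\kappa$ is replaced by any smaller measure of correlation. Such rules can be very good on particular designs, but their worst-case guarantee relative to the oracle is that of the universal choice. A rule that attains an exponent $\alpha>1/2$ has to exceed $\sqrt\tau$ by a power of $1/\tau$ on some designs.

\begin{remark}[Additional Information]
The lower bounds persist for rules that also know the noise vector $\epsilon$ and the absolute values of the entries of $\beta_0$, but not $Y$. Indeed, such a rule gives the same random $\hat\lambda$ under $\beta^+$ and $\beta^-$. The event of Theorem~\ref{thm.lower} meets $\{\hat\lambda\le\sqrt a\}$ or its complement with probability at least $1/4$, and then \eqref{eq.plus} or \eqref{eq.minus} applies. In particular, exact knowledge of the effective noise does not help.
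\end{remark}

\paragraph{Examples}
We close this section with three choices of the parameters in Theorem~\ref{thm.lower}. The first two are under the assumptions of Corollary~\ref{cor.power}.

\begin{example}[Fast Rate Signals]
Take $a=r=\tau$ and $w=\tau^{2/3}$. Both signals have oracle risk $O(\tau)$, but every $\lambda$ has risk at least $c\tau^{2/3}$ for one of them. Conversely, Corollary~\ref{cor.power} with $\alpha=1$ provides a design-based rule that has risk $O(\tau^{2/3})$ whenever the oracle risk is $O(\tau)$.
\end{example}

\begin{example}[The Critical Exponent]
Take $a=\tau$, $w=\tau^{\alpha_*}$ and $r=\tau^\gamma$, so that $ar/w^2=\sqrt\tau$. Either $\beta^+$, whose oracle risk is $O(\tau)$, incurs a risk of at least $c\tau^{\alpha_*}$. Or $\beta^-$, whose oracle risk is $O(\tau^\gamma)$, incurs a risk of at least $c\sqrt\tau=c(\tau^\gamma)^{\alpha_*}$.
\end{example}

\begin{example}[Signals of Unrestricted Size]\label{ex.unbounded}
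Let $p\ge\max\{1000,n^2\}$ and $n\ge\max\{16,\log p\}$. Apply Theorem~\ref{thm.lower} at the noise level $\sigma':=\log(p)/n$, for which $\tau$ becomes $\sigma'^3$, with $a=r=\sigma'^3$ and $w=\sigma'^2$. Then multiply signals, noise and tuning parameters by $\sigma/\sigma'$. This gives two $4$-sparse vectors, each with oracle risk $O(\sigma^2\log(p)/n)$, such that every $\lambda$ has risk at least $c\sigma^2$ for one of them. Without a bound on $\|\beta_0\|_1$, no design-based rule is even uniformly consistent over the sparse signals for which the oracle attains the fast rate.
\end{example}

\section{Discussion}
Our results support the thesis of \cite{HL13} that the design carries useful information for tuning, and they measure this information. In the setting of Corollary~\ref{cor.power}, it raises the guaranteed exponent from $1/2$ to $(1+\sqrt{17})/8$ and no further. The rule that attains this exponent decreases with the noise measure $\omega$, in line with the intuition of \cite{HL13}. However, it is a power $\omega^\gamma$ with $\gamma<1$, and so it keeps a polynomial safety margin above $\omega$.

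These are worst-case statements about rates. We do not recommend this rule for a design that is known to be well behaved. The lower bounds do not apply to rules that use the response, such as cross validation; they show that the response is needed to come close to the oracle in general. We do not know whether the logarithmic term in Theorem~\ref{thm.main} is necessary for some profiles, and our upper bounds rely on Gaussian noise.

\section*{Appendix}
We write $Z:=X/\sqrt n$, with columns $x_j$, and $\|\cdot\|$ for the Euclidean norm. We set
\begin{equation*}
v:=\sigma^2/n,\qquad\xi:=\sigma\epsilon/\sqrt n,\qquad\mu:=Z\beta_0,\qquad y:=\mu+\xi.
\end{equation*}
Since $p\ge1000$ throughout, $v\le\tau$. The projection of $\xi$ on a subspace $U$ is denoted by $\xi_U$. The fit, the error and the residual are
\begin{equation*}
\hat\mu_\lambda:=Z\hat\beta_\lambda,\qquad e_\lambda:=\hat\mu_\lambda-\mu,\qquad u_\lambda:=y-\hat\mu_\lambda=\xi-e_\lambda,
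\end{equation*}
so that $L(\lambda,\beta_0)=\|e_\lambda\|^2$. Let $\cP_\lambda:=\{u\in\mr^n:\|Z^Tu\|_\infty\le\lambda\}$. We use four standard facts.

\begin{enumerate}
\item[(F1)] By the optimality conditions, $\beta$ is a Lasso solution if and only if $u=y-Z\beta$ lies in $\cP_\lambda$ and $\ip u{Z\beta}=\lambda\|\beta\|_1$. Hence $u_\lambda$ is the projection of $y$ on $\cP_\lambda$. It follows that $N(\lambda)=\me\operatorname{dist}(\xi,\cP_\lambda)^2$, which gives the stated properties of $N$. Since $e_\lambda=\xi-u_\lambda$, we also have $N(\lambda)\le R(\lambda,\beta_0)$ for all $\beta_0$; this is \cite[Proposition~2.1]{Bel18}.

\item[(F2)] The fit is the identity minus a convex projection. So the fits $\hat\mu,\hat\mu'$ to data $y,y'$ at the same $\lambda$ satisfy $\|\hat\mu-\hat\mu'\|^2\le\ip{y-y'}{\hat\mu-\hat\mu'}$. In particular, the fit is $1$-Lipschitz in the data.

\item[(F3)] If $u\in\cP_\lambda$ and $\ip u\mu=\lambda\|\beta_0\|_1$, then $\|e_\lambda\|\le\|\xi-u\|$. Indeed, the fit to the data $\mu+u$ is $\mu$ by (F1), and (F2) applies.

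\item[(F4)] If $\lambda=t\lambda'$ with $t\ge1$, then $\ip{u_\lambda-u_{\lambda'}}{u_\lambda-tu_{\lambda'}}\le0$. To see this, add the projection inequalities $\ip{y-u_{\lambda'}}{u_\lambda-tu_{\lambda'}}\le0$ and $\ip{y-u_\lambda}{tu_{\lambda'}-u_\lambda}\le0$.
\end{enumerate}

\begin{lemma}\label{lem.tail}
Let $\mathcal S$ be a set of at most $p$ unit vectors with span $H$, and let $\cT:=\{\max_{z\in\mathcal S}|\ip z\xi|\le3\sqrt\tau\}$. Then
\begin{equation*}
\mpr(\cT^c)\le2p^{-7/2}\qquad\text{and}\qquad\me\big[\|\xi_H\|^2\one_{\cT^c}\big]\le v.
\end{equation*}
Consequently, $N(3\sqrt\tau)\le v$ for every design, and $\omega\le3\sqrt\tau$ if $\tau\le1$.
\end{lemma}

\begin{proof}
The first claim is a union bound. As $\me\|\xi_H\|^4\le3p^2v^2$, the Cauchy--Schwarz inequality bounds the expectation by $\sqrt6\,p^{-3/4}v\le v$. If $\mathcal S$ is the set of columns of $Z$, then $\xi-\xi_H\one_{\cT^c}\in\cP_{3\sqrt\tau}$. Thus $N(3\sqrt\tau)\le v\le\tau$, and this is less than $3\sqrt\tau$ if $\tau\le1$.
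\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
\emph{The design is well defined.} By \eqref{eq.adm}, we have $\theta\le1/20$, $\nu\le1/6$ and $\delta\le1/144$, so $h_1$ and $h_2$ exist. Moreover,
\begin{equation*}
d\ge2,\qquad\tfrac15\log p\le d\le\tfrac38\log p,\qquad w/\tau\le m\le2w/\tau.
\end{equation*}
Hence $mdv\le3w/4$. Since $w\le\sigma^2$, this gives $md+4\le3n/4+4\le n$. Since $m\le2\sqrt p$, the number of distinct columns is $4+2m2^d\le4+4p^{3/4}\le p$.

Let $F$ be the span of $f_0,\dots,f_3$, let $H$ be the span of $\mathcal Z$, and let $\cT$ be the event of Lemma~\ref{lem.tail} for $\mathcal S=\mathcal Z$. On $\cT$, we have $\nu|\ip z\xi|\le w/2$ for all $z\in\mathcal Z$. The two means are
\begin{equation*}
\mu^+=\tfrac12f_0\qquad\text{and}\qquad\mu^-=\tfrac\theta2(f_2+f_3).
\end{equation*}

\emph{The oracle risks.} Put $\zeta:=\xi-\xi_F-\xi_H\one_{\cT^c}$. It is orthogonal to the relevant columns, and its inner product with any irrelevant column is at most $w/2$ in absolute value.

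For $\beta^+$, take $\lambda=72\sqrt a$ and $u:=2\lambda f_0+\zeta$. Its inner product with each relevant column is $\lambda$. For the irrelevant columns, the absolute value is at most $(1-\delta)\lambda+w/2=\lambda$. By (F3) and Lemma~\ref{lem.tail},
\begin{equation*}
R(\lambda,\beta^+)\le\me\|\xi_F-2\lambda f_0\|^2+v=4\lambda^2+5v\le21000\,a.
\end{equation*}
For $\beta^-$, take $\lambda=w/2$ and $u:=(\lambda/\theta)(f_2+f_3)+\zeta$. Again $u\in\cP_\lambda$ and $\ip u{\mu^-}=\lambda$. Since $\theta^2\ge w^2/(400r)$,
\begin{equation*}
R(\lambda,\beta^-)\le2\lambda^2/\theta^2+5v\le205\,r.
\end{equation*}

\emph{The event.} Let $\mathcal G$ be the intersection of $\cT$ with the three events
\begin{equation*}
\|\xi_F\|\le2\sqrt\tau,\qquad\|\xi_H\|\le2\sqrt w,\qquad\sum_{k,i}|\ip\xi{g_{k,i}}|\ge\frac{md\sqrt v}5.
\end{equation*}
The first fails with probability at most $4/p$, because $\me\exp(\chi_4^2/4)=4$. The second fails with probability at most $3/16$ by Markov's inequality. For a standard normal $G$, we have $\me\exp(1-5|G|)\le e\sqrt{2/\pi}/5<0.44$. So the third fails with probability at most $0.44^{md}<0.2$ by Chernoff's bound. Therefore $\mpr(\mathcal G)\ge1/2$. From now on, we work on $\mathcal G$ and drop the index $\lambda$.

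\emph{Proof of \eqref{eq.plus}.} Let $\beta_0=\beta^+$ and $\lambda\le\sqrt a$. In block $k$, let $z_k\in\mathcal Z$ have the signs of the $\ip\xi{g_{k,i}}$, and put $\bar z:=m^{-1}\sum_kz_k$. Then
\begin{equation*}
\|\bar z\|=\frac1{\sqrt m}\qquad\text{and}\qquad\ip\xi{\bar z}\ge\frac{\sqrt{dv}}5\ge\frac{\sqrt\tau}{12}.
\end{equation*}
The vectors $\mu^+$ and $(1-\delta)\mu^++\nu\bar z$ are averages of columns, so their inner products with $u\in\cP_\lambda$ are at most $\lambda$. This gives
\begin{equation*}
\ip u{\mu^+}+\nu\ip u{\bar z}\le\lambda+\delta\lambda.
\end{equation*}
Every column satisfies $|\ip{f_0}{x_j}|\le1/2$, so (F1) gives
\begin{equation*}
\ip u{\hat\mu}=\lambda\|\hat\beta\|_1\ge2\lambda\ip{f_0}{\hat\mu}\ge\lambda-2\lambda\|e\|.
\end{equation*}
Subtracting the two inequalities and using $u=\xi-e$, we obtain
\begin{equation*}
\ip ue\ge\nu\ip\xi{\bar z}-\delta\lambda-\Big(2\lambda+\frac\nu{\sqrt m}\Big)\|e\|\ge\frac w{72}-\frac w{144}-\Big(2+\frac16\Big)\sqrt w\,\|e\|.
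\end{equation*}
The last step uses $\lambda\le\sqrt a\le\sqrt w$ and $m\ge w/\tau$. On the other hand, $e\in F\oplus H$, and so
\begin{equation*}
\ip ue\le\ip\xi e\le(\|\xi_F\|+\|\xi_H\|)\|e\|\le4\sqrt w\,\|e\|.
\end{equation*}
Hence $\|e\|\ge\sqrt w/888$.

\emph{Proof of \eqref{eq.minus}.} Let $\beta_0=\beta^-$ and $\lambda\ge\sqrt a$. Then $w\le\sqrt\tau\le\lambda$. By (F1),
\begin{equation*}
\lambda\|\hat\beta\|_1=\ip{\xi_H}{\hat\mu}+\ip{\xi_F-e}{\hat\mu}\le\frac\lambda2\|\hat\beta\|_1+(2\lambda+\|e\|)\|\hat\mu\|.
\end{equation*}
Suppose that $\|e\|\le\theta/4$. Then $\|\hat\mu\|\le\theta/\sqrt2+\theta/4\le\theta$. Every column satisfies $|\ip{f_2+f_3}{x_j}|\le\theta$, so
\begin{equation*}
\theta\|\hat\beta\|_1\ge\ip{f_2+f_3}{\hat\mu}\ge\theta-\sqrt2\,\theta/4\ge\theta/2.
\end{equation*}
It follows that $\lambda/4\le(2\lambda+\|e\|)\theta$. As $\theta\le1/20$, this implies $\|e\|\ge\lambda/(7\theta)$. In either case,
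\begin{equation*}
\|e\|^2\ge\min\Big\{\frac{\theta^2}{16},\ \frac a{49\theta^2}\Big\}\ge\frac1{6400}\min\Big\{\sqrt a,\ \frac{ar}{w^2}\Big\}.\qedhere
\end{equation*}
\end{proof}

For Theorem~\ref{thm.upper}, we fix $X$ and $\beta_0$ with $\|\beta_0\|_1\le1$ and write $R(\lambda):=R(\lambda,\beta_0)$. The first lemma compares the Lasso with its noiseless version, an approach also taken in \cite{vdG18}.

\begin{lemma}\label{lem.small}
If $2\omega\le\lambda\le\lambda'$, then $R(\lambda)\le10\lambda$ and $\sqrt{R(\lambda)}\le\sqrt{R(\lambda')}+6\sqrt\omega$.
\end{lemma}

\begin{proof}
Let $\beta^\circ$ be a Lasso solution for the data $\mu$. Put $u^\circ:=\mu-Z\beta^\circ$ and $b(\lambda):=\|u^\circ\|$. By (F1),
\begin{equation*}
b(\lambda)^2=\ip{u^\circ}\mu-\lambda\|\beta^\circ\|_1\le\lambda(1-\|\beta^\circ\|_1).
\end{equation*}
So $b(\lambda)^2\le\lambda$ and $\|\beta^\circ\|_1\le1$. For $t\ge1$, (F4) and the Cauchy--Schwarz inequality give $(b(t\lambda)-b(\lambda))(b(t\lambda)-tb(\lambda))\le0$. Thus $b$ is nondecreasing.

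Let $\tilde\xi$ be the projection of $\xi$ on $\cP_\omega$, so that $\me\|\xi-\tilde\xi\|^2=\omega$. Let $\tilde\beta$ be a Lasso solution for the data $\mu+\tilde\xi$, and put $\tilde e:=Z\tilde\beta-\mu$. Its residual is $\tilde\xi-\tilde e$, and (F1) gives
\begin{equation*}
\lambda(\|\tilde\beta\|_1-1)\le\ip{\tilde\xi-\tilde e}{\tilde e}\le\ip{\tilde\xi}{\tilde e}\le\omega(\|\tilde\beta\|_1+1).
\end{equation*}
Since $\lambda\ge2\omega$, we get $\|\tilde\beta\|_1\le3$. By (F2),
\begin{equation*}
\|Z(\tilde\beta-\beta^\circ)\|^2\le\ip{\tilde\xi}{Z(\tilde\beta-\beta^\circ)}\le4\omega\qquad\text{and}\qquad\|\hat\mu_\lambda-Z\tilde\beta\|\le\|\xi-\tilde\xi\|.
\end{equation*}
Minkowski's inequality now yields $|\sqrt{R(\lambda)}-b(\lambda)|\le3\sqrt\omega$ for all $\lambda\ge2\omega$. The first claim follows from $(1+3/\sqrt2)^2\le10$, and the second from the monotonicity of $b$.
\end{proof}

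The second lemma relies on the degrees of freedom formula of Tibshirani and Taylor \cite[Theorem~1]{TT12}. It states that for any design, any mean and any fixed $\lambda>0$,
\begin{equation}\label{eq.df}
D(\lambda):=\me\ip\xi{e_\lambda}=v\,\me\operatorname{rank}(Z_{\mathcal E}),\qquad\text{where }\ \mathcal E:=\{j:|\ip{x_j}{u_\lambda}|=\lambda\}.
\end{equation}
In particular, $D(\lambda)\ge0$. The idea behind part (i), to bound the degrees of freedom by the prediction error through this formula, is due to Chetverikov, Liao and Chernozhukov \cite{CLC21}.

\begin{lemma}\label{lem.large}
Suppose that $R(\lambda')\le r$ for some $\lambda'>0$ and $r\ge\tau$. Then
\begin{enumerate}
\item[(i)] $D(\lambda')\le9r\log p$;
\item[(ii)] $R(t\lambda')\le9r(t^2+\log^2p)$ for all $t\ge1$;
\item[(iii)] if $\lambda'>6\sqrt r$, then $R(\lambda)\le16r\log^2p$ for all $\lambda\ge3\sqrt\tau$.
\end{enumerate}
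\end{lemma}

\begin{proof}
We mark all quantities at $\lambda'$ with a prime.

(i) For $T\subset\{1,\dots,p\}$, let $U(T)$ be the span of $\mu$ and $\{x_j:j\in T\}$. Define
\begin{equation*}
M:=\max_T\Big\{\frac{\|\xi_{U(T)}\|^2}{4v}-|T|\log(\sqrt2\,p)\Big\}.
\end{equation*}
Since $\me\exp(\chi_k^2/4)=2^{k/2}$, we have $\me\exp(M)\le\sqrt2\,(1+1/p)^p$. Hence $\me M\le3/2$ by Jensen's inequality. Let $\hat T$ index a basis among the columns of $Z_{\mathcal E'}$. The support of $\hat\beta'$ lies in $\mathcal E'$, so $e'\in U(\hat T)$. Moreover, $v\,\me|\hat T|=D'$ by \eqref{eq.df}. The Cauchy--Schwarz inequality gives
\begin{equation*}
D'^2\le r\,\me\|\xi_{U(\hat T)}\|^2\le r\big(6v+4D'\log(\sqrt2\,p)\big)\le6r^2+6rD'\log p.
\end{equation*}
Thus $D'\le6r\log p+\sqrt6\,r\le9r\log p$.

(ii) Let $e:=e_{t\lambda'}$ and $\Delta^2:=\me\|e'-e\|^2$. Since $u_{t\lambda'}-u'=e'-e$, (F4) reads $\|e'-e\|^2\le(t-1)\ip{\xi-e'}{e'-e}$. Taking expectations and using $D(t\lambda')\ge0$, we find
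\begin{equation*}
\Delta^2\le(t-1)\big(D'+\sqrt r\,\Delta\big),\qquad\text{so that}\qquad\Delta\le(t-1)\sqrt r+\sqrt{tD'}.
\end{equation*}
By (i),
\begin{equation*}
\sqrt{R(t\lambda')}\le\sqrt r\,\big(t+3\sqrt{t\log p}\big)\le\sqrt r\,\big(\tfrac52t+\tfrac32\log p\big),
\end{equation*}
and the claim follows because $(5/2)^2+(3/2)^2\le9$.

(iii) The columns have norm one, so $\lambda'\|\hat\mu'\|\le\lambda'\|\hat\beta'\|_1=\ip{\xi-e'}{\mu+e'}$ by (F1). Taking expectations gives
\begin{equation*}
\lambda'(\|\mu\|-\sqrt r)\le D'+\sqrt r\,\|\mu\|\le9r\log p+\sqrt r\,\|\mu\|.
\end{equation*}
If $\|\mu\|\ge3\sqrt r\log p$, the left side is at least $\frac23\lambda'\|\mu\|$ and the right side is at most $4\sqrt r\,\|\mu\|$. This contradicts $\lambda'>6\sqrt r$, so $\|\mu\|<3\sqrt r\log p$. The projection on $\cP_\lambda$ is $1$-Lipschitz, and therefore
\begin{equation*}
\|e_\lambda\|=\|\xi-u_\lambda\|\le\operatorname{dist}(\xi,\cP_\lambda)+\|\mu\|.
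\end{equation*}
For $\lambda\ge3\sqrt\tau$, Lemma~\ref{lem.tail} now gives $\sqrt{R(\lambda)}\le\sqrt v+\|\mu\|\le4\sqrt r\log p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
The first bound is in Lemma~\ref{lem.small}. The right side of \eqref{eq.upper} is right-continuous in $\Rbar$, so it suffices to prove \eqref{eq.upper} with an arbitrary $r>\Rbar$ in place of $\Rbar$. Choose $\lambda'$ with $R(\lambda')\le r$.

Suppose first that $\lambda'\le\lambda$. If $\lambda\le r\lambda^2/\omega^2$, the bound $R(\lambda)\le10\lambda$ suffices. Otherwise $r<\omega^2/\lambda<\omega$, so that $N(\lambda')\le R(\lambda')<N(\omega)$, and hence $\lambda'>\omega$. Lemma~\ref{lem.large}(ii) with $t=\lambda/\lambda'\le\lambda/\omega$ gives the claim.

Suppose now that $\lambda'>\lambda$. If $\lambda\le6\sqrt r$, Lemma~\ref{lem.small} gives
\begin{equation*}
R(\lambda)\le(\sqrt r+6\sqrt\omega)^2\le37(r+\omega).
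\end{equation*}
If $\lambda>6\sqrt r$, then $\lambda'>6\sqrt r$ and $\lambda\ge3\sqrt\tau$, so Lemma~\ref{lem.large}(iii) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
A profile is continuous and satisfies $\psi(sr)\le s\psi(r)$ for $s\ge1$. Also, $0<V(\psi)\le\sqrt\tau/\psi(\tau)$.

\emph{Lower bound.} Assumption~A implies $p\ge1000$, $n\ge\log(p)/\sqrt\tau\ge16$ and $\sqrt\tau\le\min\{\sigma^2,\tau\sqrt p\}$. So \eqref{eq.adm} holds whenever $r\ge\tau$ and $\tau\le a\le w\le\sqrt\tau$. For such parameters, Theorem~\ref{thm.lower} gives $\psi(\Rbar(\beta^+))\le21000\,\psi(a)$ and $\psi(\Rbar(\beta^-))\le205\,\psi(r)$. Every $\lambda$ is covered by \eqref{eq.plus} or by \eqref{eq.minus}, and therefore
\begin{equation}\label{eq.three}
\cC(\psi)\ge c\min\Big\{\frac w{\psi(a)},\ \frac{\sqrt a}{\psi(r)},\ \frac{ar}{w^2\psi(r)}\Big\}.
\end{equation}
In particular, the choice $a=r=w=\sqrt\tau$ shows that
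\begin{equation}\label{eq.top}
\cC(\psi)\ge c\,\sqrt\tau/\psi(\sqrt\tau).
\end{equation}

Now let $a,r\ge\tau$ be arbitrary. Denote the three terms in the definition of $V(\psi)$ by $T_1,T_2,T_3$, in this order, and put $w:=\psi(a)\min\{T_1,T_3\}$. Then $w\le\sqrt\tau$ and
\begin{equation*}
\frac{ar}{w^2\psi(r)}\ge\frac{ar}{\psi(a)^2T_3^2\,\psi(r)}=T_3.
\end{equation*}
If $w\ge a$, then \eqref{eq.three} gives $\cC(\psi)\ge c\min\{T_1,T_2,T_3\}$. If $w<a$, then
\begin{equation*}
\min\{T_1,T_3\}=\frac w{\psi(a)}\le\frac{\min\{a,\sqrt\tau\}}{\psi(a)}\le\frac{\sqrt\tau}{\psi(\sqrt\tau)},
\end{equation*}
and \eqref{eq.top} gives the same conclusion. Taking the supremum over $a$ and $r$ proves the lower bound.

\emph{Upper bound.} All terms scale in the same way when $\psi$ is multiplied by a constant, so we may assume $V(\psi)=1$. Fix a design. If $\omega\le6\psi(\tau)$, take $\lambda=2\omega$. Then $R(\lambda,\beta_0)\le20\omega\le120\,\psi(\Rbar)$ for all $\beta_0$.

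Suppose that $\omega>6\psi(\tau)$. By \eqref{eq.Vmin}, $\psi(\sqrt\tau)\ge\sqrt\tau\ge\omega/3$. So there is an $a\ge\tau$ with $\psi(a)=\omega/6$. Take $\lambda:=6\sqrt a$, which is at least $2\omega$. We bound the three terms of \eqref{eq.upper} for a signal with $r:=\Rbar(\beta_0)$.

If $\lambda\le6\sqrt r$, then $a\le r$, and so $\omega=6\psi(a)\le6\psi(r)$. This bounds the first term. Next, $T_1=6\sqrt\tau/\omega\ge2$, so $V(\psi)=1$ forces $T_2\le1$ or $T_3\le1$. This means that
\begin{equation*}
\psi(r)\ge\sqrt a=\frac\lambda6\qquad\text{or}\qquad\psi(r)\ge\frac{ar}{\psi(a)^2}=\frac{r\lambda^2}{\omega^2},
\end{equation*}
so the second term is at most $6\psi(r)$. Finally, \eqref{eq.slow} gives $r/\psi(r)\le60\sqrt\tau/\psi(\sqrt\tau)$, which bounds the third term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.power}]
(i) For $\psi=\psi_\alpha$, we have $T_2=a^{1/2}r^{-\alpha}$ and $T_3=a^{(1-2\alpha)/3}r^{(1-\alpha)/3}$. A weighted geometric mean eliminates $r$:
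\begin{equation*}
\min\{T_2,T_3\}\le T_2^{\frac{1-\alpha}{1+2\alpha}}\,T_3^{\frac{3\alpha}{1+2\alpha}}=a^{-\eta(\alpha)}\le\tau^{-\eta(\alpha)}.
\end{equation*}
At $a=\tau$ and $r=\tau^{(4\alpha+1)/(4\alpha+2)}$, we have $T_1\ge T_2=T_3=\tau^{-\eta(\alpha)}$. Hence $V(\psi_\alpha)=\tau^{-\eta(\alpha)}$. The remainder in Theorem~\ref{thm.main} is
\begin{equation*}
\tau^{(1-\alpha)/2}\log^2p=\tau^{-\eta(\alpha)}\,\tau^{\alpha^2/(2\alpha+1)}\log^2p\le\tau^{-\eta(\alpha)},
\end{equation*}
because $\alpha^2/(2\alpha+1)>1/6$ for $\alpha\ge\alpha_*$ and $\tau^{1/6}\log^2p\le1$.

(ii) Write $\alpha=\alpha_*$ and $r=\Rbar(\beta_0)$. As $\omega\le3\sqrt\tau<1$, we have $\lambda=2\omega^\gamma\ge2\omega$, so \eqref{eq.upper} applies. If $\lambda\le6\sqrt r$, then $\omega=(\lambda/2)^{2\alpha}\le(9r)^\alpha$. The equation $4\alpha^2=1+\alpha$ means that $\gamma(1+\alpha)=2\alpha$, and thus
\begin{equation*}
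\min\Big\{\lambda,\frac{r\lambda^2}{\omega^2}\Big\}\le\lambda^{1-\alpha}\Big(\frac{r\lambda^2}{\omega^2}\Big)^\alpha=2^{1+\alpha}r^\alpha.
\end{equation*}
Finally, $r\log^2p\le r^\alpha(60\sqrt\tau)^{1-\alpha}\log^2p\le Cr^\alpha$ by \eqref{eq.slow} and $(1-\alpha)/2>1/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.base}]
Both upper bounds follow from $R(6\sqrt\tau,\beta_0)\le60\sqrt\tau$.

Let $\lambda$ be independent of the design. If $\lambda\le\sqrt\tau$, apply \eqref{eq.plus} with $a=r=\tau$ and $w=\sqrt\tau$. If $\lambda>\sqrt\tau$, apply \eqref{eq.minus} with $a=r=w=\tau$. In both cases, a signal with $\Rbar\le21000\,\tau$ has risk at least $c\sqrt\tau$. This proves the lower bound on $\cC_{\rm free}$.

If $\Lambda^2\tau\le\sqrt\tau$, apply \eqref{eq.plus} with $a=r=\Lambda^2\tau$ and $w=\sqrt\tau$. It covers all $\lambda\le\Lambda\sqrt\tau$ and gives
\begin{equation*}
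\cC_\Lambda(\psi)\ge\frac{c\sqrt\tau}{\psi(\Lambda^2\tau)}\ge\frac{c\sqrt\tau}{\Lambda^2\psi(\tau)}.
\end{equation*}
If $\Lambda^2\tau>\sqrt\tau$, then $\psi(\sqrt\tau)\le\Lambda^2\psi(\tau)$, and the same bound follows from \eqref{eq.top} and $\cC_\Lambda\ge\cC$.
\end{proof}

\end{document}
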